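# A Worst-Case Square-Root Barrier for Weighted Subsampling in Multiplicative Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard subsampling algorithm for multiplicative regression draws $r$ of the $n$ observations with replacement and minimizes an inverse-probability-weighted least product relative error criterion. We ask how large $r$ must be for the resulting estimate to come within a factor of two of the minimum of the full data criterion. In the worst case over data sets with at most $\log^2 n$ coefficients and minimum at most $L$, where $1\le L\le n$, the answer is $(nL)^{1/2+o(1)}$. The lower bound holds for every choice of subsampling probabilities, even one made with knowledge of the full data estimate. Under a mild moment condition on the probabilities, the bound $n^{1/2-o(1)}$ persists for responses in $\{1/2,1,2\}$ and for Poisson sampling. The upper bound is attained by leverage scores of the Hessian at the full data estimate. In contrast, the L-optimal probabilities can require $n^{2/3-o(1)}$ draws with a single covariate.

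**Keywords:** Leverage scores; Lower bound; Multiplicative regression; Optimal subsampling; Relative error.

## 1 Introduction

When a data set is too large to fit, a common remedy is to draw a few rows with unequal probabilities and reweight them. For least squares with $p$ coefficients, this comes with a strong guarantee. On every data set, $O(p\log p)$ draws by leverage scores give, with probability 0.9, a residual sum of squares at most twice the minimum (Mahoney, 2011). The number of draws does not depend on the full data size.

For other models, the probabilities are usually chosen to minimize an asymptotic variance. For example, Wang *et al.* (2018) treated logistic regression, and Ai *et al.* (2021) treated generalized linear models. Ma *et al.* (2020) derived root leverage and inverse-covariance probabilities for the linear model. A separate line of work seeks worst-case guarantees. Jambulapati *et al.* (2023) obtained them for losses of at most quadratic growth. Molina *et al.* (2018) and Lie and Munteanu (2024) showed that Poisson losses cannot be compressed if they must be approximated at every parameter value. That requirement is stronger than finding one good estimate. Indeed, by Steinitz's theorem, $2p$ rows with freely chosen weights reproduce the full data estimate exactly; see Hanneke *et al.* (2025) for least squares.

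Multiplicative regression is designed for positive responses, and Chen *et al.* (2016) proposed fitting it by the least product relative error (LPRE) criterion. Wang and Zhang (2022) studied a general subsampling algorithm for this criterion and derived L-optimal probabilities, for fixed $p$ and under moment conditions. Yan and Li (2023) extended the approach to functional covariates. Wang and Zhang closed by asking for algorithms in the style of randomized numerical linear algebra. We determine how close their general algorithm can come to the least squares guarantee.

Our findings are as follows. First, if $p$ may be of order $\log n$, no choice of probabilities gives that guarantee with fewer than $n^{1/2-o(1)}$ draws, even when the minimum of the criterion is at most one. Below this size, the criterion can exceed its minimum by a power of $n$. Second, the exponent $1/2$ is exact when the minimum is at most one and $p\le\log^2n$. It is attained by mixing any probabilities with a small share of leverage scores computed at the full data estimate. Third, the L-optimal probabilities alone do not attain it. For standardized covariates and residuals bounded away from zero and infinity, their exponent is exactly $2/3$.

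The closest earlier construction is due to Burla and Livni (2026), who build on Feldman (2016). They turn sampling noise into a codeword on which an unseen loss is large, and we borrow this plan. Their losses are designed for the purpose, their sampling distribution is fixed, and their dimension is proportional to the sample size. Here the loss is prescribed, the probabilities are chosen after seeing the data, and the dimension is logarithmic in the subsample size. We also use three older ideas: convex programs can evaluate circuits (Dobkin *et al.*, 1979), weakening successive layers suppresses feedback (Xie and Seung, 2003), and parities of tuples amplify the distance of a code (see Ta-Shma, 2017).

Section 2 fixes the notation, and Section 3 states the bounds. Section 4 describes the data sets behind the lower bounds, and Section 5 concludes. The proofs are collected in the Appendix.

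## 2 Model and Notations

The multiplicative model is $Y_i=\exp(\beta^TX_i)\epsilon_i$, where $Y_i>0$ and $X_i\in\mathbb R^p$ has first component 1. We regard the $n$ rows $(X_i,Y_i)$ as fixed and do not assume that they follow the model. With $\phi(t)=e^t+e^{-t}-2$, the LPRE criterion is

$$\ell(\beta)=\frac1n\sum_{i=1}^n\phi(\log Y_i-\beta^TX_i).$$

We call $\log Y_i-\beta^TX_i$ the residual of row $i$. Throughout, the $X_i$ span $\mathbb R^p$, so $\ell$ has a unique minimizer $\hat\beta$. We assume that $\hat\ell=\ell(\hat\beta)>0$.

The general algorithm of Wang and Zhang (2022, Algorithm 1) makes $r$ independent draws with positive probabilities $\pi_1,\dots,\pi_n$. If row $i$ is drawn $N_i$ times, its weight is $w_i=N_i/(r\pi_i)$. The output $\tilde\beta$ minimizes

$$\ell^*(\beta)=\frac1n\sum_{i=1}^nw_i\,\phi(\log Y_i-\beta^TX_i).$$

If the drawn covariates do not span $\mathbb R^p$, the algorithm's Newton step is undefined, and we set $\ell(\tilde\beta)=\infty$. All probability statements refer to the draws.

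Let $e_i$ be the residual at $\hat\beta$, and put

$$H=\sum_{i=1}^n\phi''(e_i)X_iX_i^T,\qquad q_i=\phi''(e_i)X_i^TH^{-1}X_i,\qquad M=1+\max_i|e_i|.$$

The Hessian leverage scores $q_i$ lie in $(0,1]$ and sum to $p$. Also $M\le1+\log(n\hat\ell+2)$.

The L-optimal probabilities are $\pi_i^{OSP}\propto|\phi'(e_i)|\,\|X_i\|$. They minimize the trace of

$$\Sigma_c(\pi)=\frac1{n^2r}\sum_{i=1}^n\frac{\phi'(e_i)^2X_iX_i^T}{\pi_i}.$$

Wang and Zhang evaluate these residuals at the true parameter. For fixed data, $\hat\beta$ takes its place.

## 3 Limits of Subsample-Based Estimation

### 3.1 Lower Bounds for the General Subsampling Algorithm

Our main result places no restriction on the probabilities.

**Theorem 1.** *Fix $0<\gamma<1/2$ and $0<c<1-2\gamma$. There is a constant $C$ with the following property. Whenever $1\le L\le n$ and $C\le r\le(nL)^\gamma$, there is a data set with $n$ rows, $p\le C\log r$ and $\hat\ell\le L$ on which every choice of $\pi$ gives*

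$$P\{\ell(\tilde\beta)\ge(nL)^cL\}\ge0.99.$$

By conditioning, the theorem also covers probabilities computed from a separate pilot sample, as in the two-step algorithm of Wang and Zhang.

The data in Theorem 1 contain a few extreme responses. These are unnecessary under a mild condition on

$$\kappa(\pi)=\frac1{n^3}\sum_{i=1}^n\frac1{\pi_i^2}.$$

Assumption (H.5) of Wang and Zhang implies $\kappa(\pi)=O_P(1)$. Because of the intercept, ordinary leverage scores are at least $1/n$. Hence uniform, root leverage and leverage probabilities have $\kappa(\pi)$ at most $1$, $p$ and $p^2$, respectively.

**Theorem 2.** *Fix $0<\gamma<1/2$ and any $c>0$. There is a constant $C$ with the following property. Whenever $C\le r\le n^\gamma$, there is a data set with $n$ rows, $p\le C\log r$, all $Y_i\in\{1/2,1,2\}$, $\hat\beta=0$ and $\hat\ell\le1$ on which every $\pi$ with $\kappa(\pi)\le r^{1/3}$ gives*

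$$P\{\ell(\tilde\beta)\ge n^c\}\ge0.99.$$

*The same holds under Poisson sampling, in which row $i$ is kept independently with probability $\min(1,r\pi_i)$ and weighted by the inverse of that probability.*

### 3.2 A Subsampling Strategy That Attains the Bound

We next give a finite-sample guarantee that applies to any data set.

**Theorem 3.** *There is an absolute constant $C$ for which the following holds. Suppose that*

$$V\ge\frac1r\sum_{i=1}^n\frac{\phi'(e_i)^2X_i^TH^{-1}X_i}{\pi_i},$$

*and that*

*(i) $r\pi_i\ge CMq_i\log(3p)$ for every $i$;*

*(ii) $r\pi_i\ge C\log(3n)$ for every $i$ with $q_i>1/(CM^2V)$.*

*Then $\ell(\tilde\beta)-\hat\ell\le CMV/n$ with probability at least 0.9.*

Condition (i) is familiar from least squares. Condition (ii) ensures that we draw every row whose residual the sampling noise could move by more than one. Both can be met by mixing in leverage scores. Such mixtures appear in Ma *et al.* (2015), and Xu *et al.* (2016) used Hessian leverage scores for subsampled Newton methods.

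**Corollary 1.** *There is an absolute constant $C$ such that, if $0<\alpha\le1$, $\pi_i\ge\alpha q_i/p$ for every $i$, and*

$$r\ge\frac{CMp}{\alpha}\Big\{\log(3p)+\sqrt{n\hat\ell\log(3n)}\Big\},$$

*then $\ell(\tilde\beta)\le\{1+CMp/(\alpha r)\}\hat\ell$ with probability at least 0.9.*

For example, the mixture $\pi_i=(1-\alpha)\pi_i^{OSP}+\alpha q_i/p$ has this guarantee, while $\mathrm{tr}\,\Sigma_c$ exceeds its minimum by a factor of at most $1/(1-\alpha)$. Like $\pi^{OSP}$, the scores $q_i$ depend on $\hat\beta$. If all $|e_i|\le K$, however, ordinary leverage probabilities qualify with $\alpha=1/\cosh K$, and no pilot is needed.

Let $r^*(n,L)$ be the smallest $r$ such that every data set with $n$ rows, $p\le\log^2n$ and $\hat\ell\le L$ admits probabilities for which $P\{\ell(\tilde\beta)\le2\hat\ell\}\ge0.9$.

**Corollary 2.** *As $n\to\infty$, uniformly in $1\le L\le n$,*

$$r^*(n,L)=(nL)^{1/2+o(1)}.$$

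### 3.3 The L-Optimal Probabilities

The L-optimal probabilities have a larger threshold, even when they are known exactly and none of them is small because of a small residual.

**Theorem 4.** *(a) Let $n\to\infty$ through multiples of 4, with $r\to\infty$ and $r=o\{(n/\log n)^{2/3}\}$. There are data sets with $p=2$, $n^{-1}\sum_iX_iX_i^T=I$ and all $|e_i|=\log2$ on which $\pi^{OSP}$ gives $P\{\ell(\tilde\beta)\ge n^c\}\to1$ for every $c>0$.*

*(b) Suppose that $n^{-1}\sum_iX_iX_i^T=I$ and $1/K\le|e_i|\le K$ for all $i$. There is a constant $C_K$, depending only on $K$, such that if $r\ge C_K\{np\log(3n)\}^{2/3}$, then $\pi^{OSP}$ gives $\ell(\tilde\beta)\le(1+C_Kp/r)\hat\ell$ with probability at least 0.9.*

In part (a), $\pi^{OSP}$ coincides with the root leverage and inverse-covariance probabilities, so these fail as well. The estimator is still asymptotically normal at rate $r^{-1/2}$. Its error is magnified exponentially on four rows that are not drawn.

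## 4 Construction of the Hard Data Sets

The data are arranged so that sampling noise produces $k$ nearly fair random signs, where $2^k$ is slightly larger than $r$. Minimizing $\ell^*$ encodes these signs as a codeword. Each codeword has a row that is fitted very badly at that codeword and tolerably at almost all others. With only $r$ draws, the relevant row is almost certainly missed. The main difficulty is that the probabilities may be chosen to omit the rows that perform the encoding.

Design I proves Theorem 1, with $F=nL$. Design II proves Theorem 2, with $F=n$. In both designs $r\le F^\gamma$, so $F\ge r^2$. In the construction and its analysis, asymptotic notation refers to $r\to\infty$, uniformly in $n$, $L$ and $\pi$. Constants depend only on $\gamma$ and $c$. We write $k^{O(1)}$ for a number between $k^{-C}$ and $k^C$.

### 4.1 Parameters

Put

$$\delta=\tfrac12-\gamma,\qquad B=2c+4,\qquad\eta=\frac{\delta}{4B},\qquad k=\lceil(1+\delta)\log_2r\rceil.$$

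By the entropy bound for binomial sums, we can fix $\rho\in(0,1)$ such that, for large $k$, each $s\in\{-1,1\}^k$ has at most $2^{\delta k/4}$ sign vectors $s'$ with $|s^Ts'|>\rho k$.

Let $\chi$ denote the product of the entries of a sign vector. For odd $\nu$, define

$$b_\nu=\sum_{\tau\in\{-1,1\}^\nu}\chi(\tau)\,\mathrm{sign}(\tau_1+\dots+\tau_\nu)=2(-1)^{(\nu-1)/2}\binom{\nu-1}{(\nu-1)/2}.$$

A change of variables gives

$$\sum_\tau\chi(\tau)\,\mathrm{sign}(\tau^T\tau')=b_\nu\chi(\tau')\qquad\text{for }\tau'\in\{-1,1\}^\nu.\tag{4.1}$$

Fix an odd $\nu$ with $\rho^\nu\le\eta$ and $(B+1)/|b_\nu|\le\eta$.

For a tuple $A\in\{1,\dots,k\}^\nu$, let $s_A$ list the corresponding entries of $s$. We take a list $\mathcal A$ of $m=O(k)$ tuples such that, for every $s\in\{-1,1\}^k$ and $U\subseteq\{1,\dots,k\}$,

$$\Big|\frac1m\sum_{A\in\mathcal A}\chi(s_A)-\Big(\frac1k\sum_js_j\Big)^\nu\Big|\le2^{-\nu}\eta,\qquad\frac{\#\{A\in\mathcal A:A\text{ meets }U\}}m\le\frac{\nu|U|}k+2^{-\nu}\eta.\tag{4.2}$$

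Such a list exists. For $m=\lceil4^{\nu+1}k/\eta^2\rceil$ independent uniform tuples, Hoeffding's inequality bounds the total failure probability by $3\cdot2^ke^{-2k}<1$. Repeated tuples count as distinct members of $\mathcal A$.

Finally, put

$$Q=\exp\big(\sqrt{\log r}\big),\qquad\lambda_d=(F/r)Q^{-d}.$$

Thus $Q=r^{o(1)}$, but $Q$ eventually exceeds every fixed power of $k$. Assign distinct numbers $d(\tau)\in\{3,\dots,2^\nu+2\}$ to the vectors $\tau\in\{-1,1\}^\nu$.

### 4.2 Rows

The main regression coefficients are $x_j$ and $y_j$ for $j\le k$, and $z_{A\tau}$ for $A\in\mathcal A$ and $\tau\in\{-1,1\}^\nu$.

A *block* is specified by a linear form $v$ in these coefficients and a triple $(J,u,h)$. It has four groups of $J$ identical rows, with responses $e^u,e^{-u},e^u,e^{-u}$ and residuals

$$(u+hv)-\theta,\qquad-(u+hv)-\theta,\qquad(u-hv)-\theta',\qquad-(u-hv)-\theta'.$$

The first two groups form a pair, as do the last two. Each pair has its own dummy covariate, and $\theta$ or $\theta'$ is the intercept $\beta_1$ plus the coefficient of that dummy.

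There are three kinds of blocks.

- For each $j$, there is a *noise* block with $v=x_j$.
- For each $j$, there is a *link* block of depth $d=2$ with $v=y_j-4Bx_j$. For each $(A,\tau)$, there is a link block of depth $d(\tau)$ with $v=z_{A\tau}-4B\tau^Ty_A$.
- For each main coefficient, there is a *clip* block with $v$ equal to that coefficient.

**Table 1.** The triples $(J,u,h)$.

| Block | Design I | Design II |
|---|---|---|
| Noise | $(1,\ \log(F/k^2),\ r^{-1/2}/Q)$ | $(\lfloor n/k^2\rfloor,\ \log2,\ r^{-1/2}/Q)$ |
| Link of depth $d$ | $(1,\ \log\lambda_d,\ 3\log k)$ | $(\lfloor n/k^2\rfloor,\ 0,\ \sqrt{\lambda_d/n})$ |
| Clip | $(1,\ 0,\ \log(F/r))$ | $(1,\ 0,\ \log(F/r))$ |

For each $s\in\{-1,1\}^k$, add one *probe* row with response 1 and linear predictor $\beta_1+(B\log F)f_s(z)$, where

$$f_s(z)=\frac1{mb_\nu}\sum_{A\in\mathcal A}\sum_\tau\chi(s_A)\chi(\tau)z_{A\tau}.$$

Since $r\le n^{2\gamma}$ and $2\gamma(1+\delta)<1$, the blocks and probes use $o(n)$ rows. The remaining rows have $Y=1$ and $X=(1,0,\dots,0)^T$.

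The design has $p=O(k)$ and full rank. By convexity and evenness of $\phi$, a block contributes at least $4J\phi(u)$ to $n\ell$, with equality at $\beta=0$. The other rows are fitted exactly at $\beta=0$. Hence $\hat\beta=0$ and $0<n\hat\ell=O(F/k)$, which is at most $F$ for large $r$.

## 5 Conclusion

For $p\le\log^2n$ and $\hat\ell\le L$, where $1\le L\le n$, inverse-probability-weighted sampling with replacement needs $(nL)^{1/2+o(1)}$ draws in the worst case to approximate the LPRE minimum. A guarantee like the one for least squares therefore cannot be obtained by changing the probabilities alone.

These results do not conflict with the fixed-dimensional asymptotic theory of Wang and Zhang. The data sets in Theorems 1 and 2 depend on $r$, have growing dimension, and are not generated with independent, identically distributed errors. We have not determined the best threshold for fixed $p$ or for such errors.

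## Appendix

We first prove the lower bounds. Say that the subsample *succeeds* if $n\ell(\tilde\beta)<F^{1+c}$. For Theorems 1 and 2, it suffices to show that success has probability $o(1)$.

**Lemma 1.** *On success, every residual at $\tilde\beta$ has absolute value at most $(B/2)\log F$, and every main coefficient of $\tilde\beta$ lies in $[-B,B]$. In Design I, every row of every noise and link block is drawn.*

**Proof.** The first claim follows from $e^{|t|}\le\phi(t)+2$. A clip block has residuals $\pm hv-\theta$ with $h\ge\frac12\log F$, which gives the second claim. In particular, $|v|\le5\nu B^2$ in every block.

Consider a pair in a noise or link block of Design I. If neither row is drawn, the drawn covariates do not span $\mathbb R^p$. If exactly one is drawn, minimizing over the dummy makes its residual zero. The other residual then has absolute value

$$2|u\pm hv|\ge2\log(F/r)-o(\log r).$$

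Thus $n\ell(\tilde\beta)\ge F^2r^{-2-o(1)}>F^{1+c}$, because $c<1-2\gamma$. Both cases contradict success. □

We next minimize over the dummy coefficients. Define the weight of a group as $W=J^{-1}\sum_iw_i$, where the sum is over its rows, so that $EW=1$. Direct calculation gives

$$\min_\theta\{W\phi(t-\theta)+W'\phi(-t-\theta)\}=2\sqrt{(W+W')^2+4WW'\sinh^2t}-2(W+W').$$

The derivative in $t$ is $4\omega\sinh t$. Here $\omega=0$ if $WW'=0$, and otherwise

$$\frac{2WW'}{W+W'}\le\omega=\frac{2WW'\cosh t}{\sqrt{(W+W')^2+4WW'\sinh^2t}}\le\sqrt{WW'}.\tag{A.1}$$

Each block therefore contributes to $n\ell^*$ a differentiable convex function $G(v)$, with

$$G'(v)=4Jh\{\omega_+\sinh(u+hv)-\omega_-\sinh(u-hv)\},\tag{A.2}$$

where $\omega_+$ and $\omega_-$ belong to its two pairs.

For noise block $j$, denote this function by $G_j$ and the four group weights by $W_1,\dots,W_4$. Put

$$Z_j=W_1+W_2-W_3-W_4,\qquad\sigma_j=-\mathrm{sign}(Z_j),$$

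with $\mathrm{sign}(0)=1$. Call $j$ *good* if $\sigma_jG_j'(x)\le-\lambda_1k^{-3}$ for all $|x|\le B$.

**Lemma 2.** *Under the assumptions of Theorem 1 or Theorem 2, the probability that the subsample succeeds while one of the following fails is $o(1)$.*

*(a) Every nonzero group weight lies in $[k^{-2},k^2]$, and no group in a noise or link block has weight zero.*

*(b) All but $o(k)$ indices are good.*

*(c) The probes have total weight at most $k2^k$, and every drawn probe $s$ satisfies $|s^T\sigma|\le\rho k$.*

**Proof.** We first treat sampling with replacement.

*Part (a).* A single row has weight above $k^2$ with probability at most $k^{-2}$. A weight in $(0,k^{-2})$ requires $r\pi_i>k^2$, and it then has probability at most $4k^{-2}$ by Chebyshev's inequality. For a noise or link group in Design II, the Cauchy–Schwarz inequality gives

$$\mathrm{Var}(W)\le\frac1{rJ^2}\sum_i\frac1{\pi_i}\le\frac{\{Jn^3\kappa(\pi)\}^{1/2}}{rJ^2}=O(k^3r^{-5/6}).\tag{A.3}$$

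There are $O(k)$ groups, so a union bound and Lemma 1 prove (a).

*Normal approximation.* With sums over the $4J$ rows of noise block $j$, define

$$\Pi_j=\sum_i\pi_i,\qquad S_j^2=\frac1{rJ^2}\sum_i\frac1{\pi_i},\qquad T_j=\frac{\sum_i\pi_i^{-2}}{\sqrt r\,(\sum_i\pi_i^{-1})^{3/2}}.$$

Then $S_j^2\ge16/(r\Pi_j)\ge16/r$. Put $\varepsilon=4/\sqrt{\log k}$, and call $j$ *regular* if $S_j\le\varepsilon$ and $T_j\le\varepsilon$.

In Design II every index is regular, by (A.3) and the bound

$$T_j\le r^{-1/2}n^3\kappa(\pi)/(4J)^3=O(k^6r^{-1/6}).$$

In Design I we have $T_j\le S_j$, so an irregular block contains a row with $r\pi_i<\frac14\log k$. That row is missed with probability at least $e^{-2r\pi_i}\ge k^{-1/2}$. The events that different rows are missed are negatively correlated. If more than $k^{3/4}$ indices are irregular, Chebyshev's inequality and Lemma 1 therefore bound the probability of success by $k^{-1/4}$. We may thus assume that at most $k^{3/4}$ indices are irregular.

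Let $R_j$ be the number of draws in noise block $j$. For regular $j$,

$$P(R_j<r\Pi_j/2)\le4/(r\Pi_j)\le\varepsilon^2/4.\tag{A.4}$$

Condition on all the $R_j$ and on all counts outside the noise blocks. The $Z_j$ are then independent. Each is a sum of $R_j$ independent variables taking the value $\pm1/(rJ\pi_i)$ with probability $\pi_i/\Pi_j$. These variables have mean zero, because $2J$ rows carry each sign.

If $j$ is regular and $R_j\ge r\Pi_j/2$, then $Z_j$ has conditional variance at least $S_j^2/2$. The sum of the third absolute moments, divided by the variance to the power $3/2$, is at most $\sqrt2\,T_j$. By the Berry–Esseen theorem, the standardized distribution function of $Z_j$ is then within $O(\varepsilon)$ of the standard normal one.

*Part (c).* By (A.4) and Markov's inequality, with probability $1-o(1)$ this approximation applies to all but $o(k)$ indices. In that case every value of $\sigma$ has conditional probability at most $2^{-k+o(k)}$. The conditioning fixes the drawn probes, of which there are at most $r$. Hence the conditional probability that one of them has $|s^T\sigma|>\rho k$ is at most

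$$r\,2^{\delta k/4}\,2^{-k+o(k)}\le r^{-5\delta/8+o(1)}=o(1).\tag{A.5}$$

The total probe weight has mean $2^k$, so Markov's inequality completes (c).

*Part (b).* For regular $j$, with probability $1-O(\varepsilon^{1/4})$,

$$|Z_j|\ge\varepsilon^{1/4}S_j\qquad\text{and}\qquad\sum_{g=1}^4(W_g-1)^2\le\varepsilon^{1/2}S_j.$$

The first bound follows from the normal approximation. The second follows from Markov's inequality, since the sum has mean at most $S_j^2$.

On this event, (A.1) shows that each of $\omega_\pm$ is within $O(\varepsilon^{1/2}S_j)$ of the average of its two weights. For $|x|\le B$, we also have $\sinh(u\pm hx)=\{1+O(h)\}\sinh u$, where $h\le S_j/Q$. Thus (A.2) gives

$$G_j'(x)=2Jh\sinh u\,\{Z_j+O(\varepsilon^{1/2}S_j)\}.$$

In both designs $J\sinh u\asymp F/k^2$ and $hS_j\ge4/(rQ)$, so $j$ is good. Markov's inequality now proves (b).

*Poisson sampling in Design II.* A nonzero row weight is at least one, and (A.3) still holds, so (a) follows as before. The $Z_j$ are independent of each other and of the probes, so no conditioning on $R_j$ is needed. Take $S_j^2=\mathrm{Var}(Z_j)$. Then

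$$8/r\le16/r-4/J\le S_j^2=O(k^3r^{-5/6}).$$

Since $E|w_i-1|^3\le(r\pi_i)^{-2}$, the Berry–Esseen error is $O(k^6r^{-1/6})$. At most $kr$ probes are kept with probability at least $1-1/k$, and the extra factor $k$ is harmless in (A.5). The rest of the argument is unchanged. □

Call a clip block *active* if both groups of at least one of its pairs are drawn. An inactive clip has $G'=0$.

**Lemma 3.** *Suppose that Lemma 2(a) holds.*

*(a) For a link of depth $d$, we have $\mathrm{sign}(v)G'(v)=\lambda_dk^{O(1)}$ if $1\le|v|\le5\nu B^2$, and $|G'(v)|\le\lambda_dk^{O(1)}$ if $|v|\le1$.*

*(b) For an active clip, $G'(v)$ has the sign of $v$. If $|G'(v)|\ge(F/r)r^{-o(1)}$, then $|v|\ge1-o(1)$. If also $|G'(v)|\le F/r$, then $|v|=1+o(1)$.*

**Proof.** For a link, (A.1) gives $\omega_\pm\in[k^{-2},k^2]$. In Design II,

$$G'(v)=4Jh(\omega_++\omega_-)\sinh(hv),$$

with $h\le1$ and $Jh^2\asymp\lambda_d/k^2$. In Design I, for $1\le v\le5\nu B^2$,

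$$\sinh(u+hv)\ge k^6\sinh(u-hv)>0.$$

Hence the first term of (A.2) dominates, and it equals $\lambda_dk^{O(1)}$. Negative $v$ is symmetric, and the bound for $|v|\le1$ follows from convexity. This proves (a).

For an active clip, $G'(v)=k^{O(1)}h\sinh(hv)$ with $h=\log(F/r)\ge\log r$. Taking logarithms proves (b). □

**Proof of Theorems 1 and 2.** Suppose that the subsample succeeds and that (a)–(c) of Lemma 2 hold. We derive a contradiction for large $r$.

After minimizing over the dummies, $n\ell^*$ becomes

$$\Psi(\beta_1,x,y,z)=\sum_{\text{blocks}}G(v)+\Phi(\beta_1,z),$$

where $\Phi$ is the weighted loss of the rows outside the blocks. Let $(\beta_1,x,y,z)$ now denote the components of $\tilde\beta$. All partial derivatives of $\Psi$ vanish there.

*Step 1: $y$ records the signs.* Let $j$ be good. The equation for $x_j$ involves its noise block, its clip and one link of depth 2. The link term has size at most $\lambda_2k^{O(1)}=o(\lambda_1k^{-3})$. The clip must therefore be active and balance the noise term. Lemma 3(b) gives $\sigma_jx_j\ge1-o(1)$, and hence $\sigma_j(y_j-4Bx_j)\le-1$.

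In the equation for $y_j$, the link of depth 2 thus contributes $-\sigma_j\lambda_2k^{O(1)}$. The $O(k)$ deeper links contribute at most $\lambda_3k^{O(1)}$ in absolute value. So the clip of $y_j$ is active, and

$$y_j=\sigma_j+o(1).$$

*Step 2: few clips can be inactive.* Call $A$ good if all its entries are good, and put $\mu_{A\tau}=\mathrm{sign}(\tau^T\sigma_A)$. Since $\nu$ is odd, Step 1 gives $\mu_{A\tau}\tau^Ty_A\ge1-o(1)$ for good $A$. For such $A$, the link of $(A,\tau)$ satisfies

$$G'(\zeta-4B\tau^Ty_A)=-\mu_{A\tau}\lambda_{d(\tau)}k^{O(1)}\qquad\text{for all }|\zeta|\le B.\tag{A.6}$$

By the definition of $f_s$, the quantity $|\partial\Phi/\partial z_{A\tau}|$ does not depend on $\tau$. If two clips belonging to the same good $A$ were inactive, the two corresponding link derivatives would have equal absolute values. This contradicts (A.6), because their depths differ. Each good $A$ therefore has at most one inactive clip.

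Let $\mathcal I$ consist of the $(A,\tau)$ for which $A$ is good and the clip is active. Consider any vector $z'$ satisfying

$$|z'_{A\tau}|\le B\ \text{ for all }(A,\tau),\qquad z'_{A\tau}=\mu_{A\tau}+o(1)\ \text{ uniformly on }\mathcal I.\tag{A.7}$$

By (4.1) and the choice of $\nu$, the error

$$\Big|\frac1{b_\nu}\sum_\tau\chi(\tau)z'_{A\tau}-\chi(\sigma_A)\Big|$$

is at most $\eta+o(1)$ for good $A$, and at most $2^\nu\eta$ for any $A$. By (4.2) and Lemma 2(b), the fraction of tuples that are not good is at most $2^{-\nu}\eta+o(1)$. Applying the first part of (4.2) to the vector with entries $s_j\sigma_j$, we obtain

$$|f_s(z')-(s^T\sigma/k)^\nu|\le3\eta\qquad\text{for every }s.\tag{A.8}$$

*Step 3: the drawn probes have negligible influence.* Define $z^0$ as follows. Outside $\mathcal I$, it equals $z$. For $(A,\tau)\in\mathcal I$, the entry $z^0_{A\tau}$ minimizes the sum of its link and clip functions, with $y$ held fixed. At $\pm2$ the clip derivative dominates (A.6), so this minimizer lies in $(-2,2)$. Lemma 3(b) and (A.6) then show that $z^0$ satisfies (A.7).

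Replacing $(\beta_1,z)$ by $(0,z^0)$ does not increase the sum over blocks. Since $\tilde\beta$ minimizes $\Psi$, we have $\Phi(\beta_1,z)\le\Phi(0,z^0)$. By (A.8) and Lemma 2(c), every drawn probe has $|f_s(z^0)|\le4\eta$. Its residual at $(0,z^0)$ is thus at most $\delta\log F$ in absolute value. Consequently,

$$\Phi(\beta_1,z)\le k2^kF^\delta.$$

Using $|\phi'|\le\phi+2$, $2^k\le2r^{1+\delta}$ and $r^{2+\delta}\le F^{1-3\delta/2}$, we get

$$\Big|\frac{\partial\Phi}{\partial z_{A\tau}}(\beta_1,z)\Big|\le3Bk2^kF^\delta\log F\le6Bk\,\frac Fr\,F^{-\delta/2}\log F\le\frac Fr\,r^{-\delta/2}.\tag{A.9}$$

This comparison is the source of the square-root threshold.

*Step 4: one probe is fitted badly.* The bound (A.9) is negligible compared with (A.6). For $(A,\tau)\in\mathcal I$, the equation for $z_{A\tau}$ and Lemma 3(b) therefore give $z_{A\tau}=\mu_{A\tau}+o(1)$. Thus $z$ itself satisfies (A.7), and (A.8) yields

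$$f_\sigma(z)\ge1-3\eta>1/2.$$

Since $f_{-\sigma}=-f_\sigma$, one of the probes $\pm\sigma$ has absolute residual above $(B/2)\log F$, whatever the intercept. This contradicts Lemma 1. By Lemma 2, success has probability $o(1)$. □

For the upper bound, write $a_i=\phi''(e_i)\ge2$ and

$$D_i(t)=\phi(e_i-t)-\phi(e_i)+\phi'(e_i)t.$$

**Lemma 4.** *For all $t$, $D_i(t)\ge a_it^2/(8M)$. For $|t|\le1$, $a_it^2/3\le D_i(t)\le a_it^2$.*

**Proof.** Integrating $a_ie^{-|s|}\le\phi''(e_i-s)\le a_ie^{|s|}$ twice gives

$$\frac{a_it^2}{2+|t|}\le a_i(e^{-|t|}-1+|t|)\le D_i(t)\le a_i(e^{|t|}-1-|t|).$$

This proves the second claim, and the first claim for $|t|\le6M$. For $|t|>6M$, use $\phi''(e_i-s)\ge a_i$ when $|s|\ge2M$. It gives $D_i(t)\ge a_i(|t|-2M)^2/2\ge2a_it^2/9$. □

**Proof of Theorem 3.** Put

$$D(\Delta)=\sum_iD_i(X_i^T\Delta),\qquad D^*(\Delta)=\sum_iw_iD_i(X_i^T\Delta),\qquad\xi=\sum_iw_i\phi'(e_i)X_i.$$

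Since $\sum_i\phi'(e_i)X_i=0$,

$$n\{\ell(\hat\beta+\Delta)-\hat\ell\}=D(\Delta),\qquad n\{\ell^*(\hat\beta+\Delta)-\ell^*(\hat\beta)\}=D^*(\Delta)-\xi^T\Delta.$$

Take $R=10^5MV$ and $C=4\cdot10^5$. Let $U=\{i:q_i>1/(4MR)\}$, the set in condition (ii). Put $a_i'=a_i/M$ for $i\in U$ and $a_i'=a_i$ otherwise, and let $H'=\sum_ia_i'X_iX_i^T$. Then $a_i'X_i^TH'^{-1}X_i\le Mq_i$.

Each of the following three events has probability at least $29/30$:

$$\xi^TH^{-1}\xi\le30V,\qquad w_i\ge\tfrac12\ \text{ for all }i\in U,\qquad\sum_iw_ia_i'X_iX_i^T\succeq\tfrac12H'.$$

The first follows from Markov's inequality, and the second from (ii) and Chernoff's bound. The third follows from (i) and the matrix Chernoff bound (Tropp, 2012). That bound states that a sum of independent positive semidefinite $p\times p$ matrices, with total mean $I$ and each of norm at most $t$, has an eigenvalue below $1/2$ with probability at most $pe^{-1/(8t)}$.

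Assume that all three events hold. The drawn covariates then span $\mathbb R^p$. Let $D(\Delta)=R$. Lemma 4 gives $\Delta^TH\Delta\le8MR$, so $(X_i^T\Delta)^2\le4MRq_i\le1$ for $i\notin U$. Using Lemma 4 again,

$$D^*(\Delta)\ge\frac1{16}\Delta^TH'\Delta\ge\frac1{16}\sum_{i\notin U}D_i(X_i^T\Delta),\qquad D^*(\Delta)\ge\frac12\sum_{i\in U}D_i(X_i^T\Delta).$$

Hence $D^*(\Delta)\ge R/18$, whereas $\xi^T\Delta\le(240MVR)^{1/2}<R/18$. Thus $\ell^*(\hat\beta+\Delta)>\ell^*(\hat\beta)$ whenever $D(\Delta)=R$. By convexity, $D(\tilde\beta-\hat\beta)<R$. □

**Proof of Corollaries 1 and 2.** We have $\phi'^2/\phi''=\phi(\phi+4)/(\phi+2)\le2\phi$. If $\pi_i\ge\alpha q_i/p$, we may therefore take $V=2pn\hat\ell/(\alpha r)$. With $C$ as in Theorem 3, condition (i) holds when $r\ge CMp\log(3p)/\alpha$. The rows in condition (ii) satisfy

$$r\pi_i\ge\frac{\alpha^2r^2}{2CM^2p^2n\hat\ell}.$$

Both conditions follow from the stated bound on $r$ after enlarging the constant. This proves Corollary 1.

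Taking $\alpha=1$ gives $r^*(n,L)=O(\sqrt{nL}\log^{7/2}n)$. Conversely, fix $\gamma<1/2$. For large $n$, Theorem 1 excludes every $r$ between a constant and $(nL)^\gamma$. Smaller values of $r$ fail on any data set with $p>r$. This proves Corollary 2. □

**Proof of Theorem 4.** (a) By the assumption on $r$, we can choose $t_1$ such that

$$\frac{t_1}{\sqrt r\log n}\to\infty,\qquad rt_1=o(n),\qquad t_1^2=o(n).$$

Define $t_0>0$ by $(n-4)t_0^2+4t_1^2=n$, so that $t_0\to1$. Take $(n-4)/4$ copies of each of the four rows with $X=(1,\pm t_0)^T$ and $Y\in\{1/2,2\}$. Add the four corresponding rows with $t_1$ in place of $t_0$. Then $\hat\beta=0$, the covariates are standardized, and $\pi_i^{OSP}\propto\|X_i\|$.

The probability of drawing one of the last four rows is at most $4r(1+t_1^2)^{1/2}/n=o(1)$. Given that none is drawn, the draws are uniform over the other four types and carry equal weights. The fitted linear predictor at each of $\pm t_0$ is

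$$\tfrac12\log\Big(\sum Y\Big/\sum Y^{-1}\Big),$$

with sums over the draws at that covariate value. The central limit theorem and the delta method give $\sqrt r\,\tilde\beta_2\xrightarrow{d}N(0,9/25)$. Hence $t_1|\tilde\beta_2|/\log n\to\infty$ in probability. One of the last four rows has absolute residual at least $t_1|\tilde\beta_2|$, which proves (a).

(b) With constants depending only on $K$, we have $M\asymp1$, $\hat\ell\asymp1$ and $q_i\asymp\|X_i\|^2/n$. Since $\sum_i\|X_i\|\le n\sqrt p$, it follows that $\pi_i^{OSP}\gtrsim\{q_i/(np)\}^{1/2}$. Since $\sum_i\sqrt{q_i}\le\sqrt{np}$, we may take $V\asymp np/r$ in Theorem 3.

Because $q_i\le1$, condition (i) holds for $r\gtrsim\sqrt{np}\log(3p)$. The rows in condition (ii) have $q_i\gtrsim r/(np)$, and hence $r\pi_i^{OSP}\gtrsim r^{3/2}/(np)$. Both conditions therefore hold when $r\ge C_K\{np\log(3n)\}^{2/3}$, and Theorem 3 gives the result. □
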